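\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\artanh}{artanh}

\title{Deep Neural Collapse Has a Phase Transition\\ at Leaky ReLU Slope $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two classes, deep neural collapse (DNC) is known to be globally optimal in the deep unconstrained features model, both with ReLU and with linear layers. We ask what happens in between, for the leaky ReLU of slope $\alpha\in(0,1)$, and we find a phase transition at $\alpha=1/3$. Within-class variability vanishes at every global optimum. However, at large depth $L$ the class-means are never exactly orthogonal. In the last layer, their deviation from a right angle is exponentially small in $L$ for $\alpha<1/3$, of order $L^{-2}$ for $\alpha=1/3$, and bounded away from zero for $\alpha>1/3$. We determine this deviation up to constant factors in every layer. Above the threshold, the intermediate layers converge to the obtuse angle whose sine is $2(1-\alpha)/(1+\alpha)$. The critical slope is the constant in Bonami's two-point hypercontractive inequality. The same threshold and the same angle govern maximum-margin networks on any separable binary dataset, without unconstrained features.
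\end{abstract}

\section{Introduction}

Papyan, Han and Donoho \cite{papyan} observed that the last layer of a well-trained classifier has a rigid geometry, which they named neural collapse. The samples of each class merge into one point, and these points arrange themselves symmetrically. Similar behavior was later measured in earlier layers \cite{he,rangamani,parker}, where it is called deep neural collapse (DNC). In networks without biases, the symmetric arrangement is an orthogonal frame.

The standard setting for the theory of DNC is the deep unconstrained features model (DUFM), in which the inputs to the last $L$ layers are free variables. S\'uken\'ik, Mondelli and Lampert \cite{sml} introduced its ReLU version and proved that, for two classes and any depth, the global optima exhibit DNC. Dang et al.\ \cite{dang} had proved the analogous statement for linear layers.

These two activations are the endpoints of the leaky ReLU family $\max(t,\alpha t)$, $0\le\alpha\le1$. \emph{Does collapse remain optimal along the way?} Two details of the ReLU proof give reasons for doubt. First, ReLU features are non-negative, so the class-means cannot form an obtuse angle, and a leak removes this constraint. Second, the optima found in \cite{sml} have a flat direction: negative entries can be added to the first pre-activation at no cost, and ReLU erases them. With a leak, they reach the next layer.

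We answer the question for all slopes. If $0<\alpha<1/3$, the optimum moves to the far end of the flat direction. The resulting defect decays geometrically from layer to layer at an explicit rate, so exact collapse becomes \emph{progressive} collapse. At $\alpha=1/3$, the decay slows to a power law. If $1/3<\alpha<1$, the defect does not decay. The class-means settle at an explicit obtuse angle, and even the last layer stays away from orthogonality. The reason for the value $1/3$ is that, on two classes, the leaky ReLU acts on singular values as the noise operator on a two-point space. Collapse survives at large depth exactly when this operator is a contraction from $L^{4/3}$ to $L^4$.

The main inequality behind this explanation holds for any weight matrix and any pair of inputs, so it also applies to networks trained end to end. For any separable binary dataset, we determine the maximum margin up to constant factors as the depth grows. Its exponential rate equals that of ReLU for all $\alpha\le1/3$. For larger slopes, every pair of oppositely labeled samples is close to the same obtuse angle in all but a bounded number of layers.

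\section{Related work}

Unconstrained features were proposed in \cite{mixon,fang} and extended to two layers in \cite{tirer}. The results closest to ours are the two endpoint theorems, \cite[Theorem 3]{sml} and \cite[Theorem 3.1]{dang}. From \cite{sml} we take the model and the strategy of rewriting the objective in terms of the two singular values of each layer. For ReLU, these two values decouple. A leak couples them, and this coupling is our subject.

DNC is known to be sub-optimal when there are enough classes and layers. This is shown in \cite{slm} for ReLU and the square loss, and in \cite{gk} for cross-entropy; see also \cite{gkt}. These works compare DNC with solutions of lower rank and need more than two classes. We describe the optima themselves, in the binary case where ReLU is known to collapse. Their features have full rank after every activation.

On the empirical side, \cite{parker} includes measurements of collapse with leaky ReLU, and \cite{he} reports a geometric decay of within-class variability across layers. Our geometric law concerns a different quantity, the angle between the class-means.

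Gradient flow on homogeneous classifiers is linked to margin maximization in \cite{lyu}, and two-layer leaky ReLU networks on nearly orthogonal data are analyzed in \cite{frei}. For deep maximum-margin ReLU networks, \cite{timor} shows that the average ratio of spectral to Frobenius norm is asymptotically at least $1/\sqrt2$. We borrow from it the idea of extending a fixed classifier by narrow layers. For deep networks with biases, a common structure of the intermediate layers is studied in \cite{jacot}. Finally, two of our tools come from other fields: two-point hypercontractivity \cite{bonami}, and the use of a storage function to show that optimal trajectories stay near a steady state, known in control theory as the turnpike property \cite{damm}.

\section{Preliminaries}

\paragraph{Notation.} Fix $\alpha\in(0,1)$ and let $\sigma(t)=\max(t,\alpha t)$ act entry-wise. There are two classes with $n$ samples each, and $Y=I_2\otimes\mathbf 1_n^T$. Given $H_1\in\mathbb R^{d_1\times2n}$ and $W_l\in\mathbb R^{d_{l+1}\times d_l}$, we set
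\[
A_1=H_1,\qquad H_{l+1}=W_lA_l\quad(1\le l\le L),\qquad A_l=\sigma(H_l)\quad(2\le l\le L).
\]
The output $H_{L+1}$ has $d_{L+1}=2$ rows. Unless stated otherwise, $c,C>0$ are constants that depend only on $\alpha$, and $f\asymp g$ means $cg\le f\le Cg$. Products, quotients and inequalities of vectors in $\mathbb R^2$ are entry-wise.

\paragraph{Deep neural collapse.} We study the two properties of the features in the bias-free formulation of \cite{sml}. As there, the class-means are not centered.

\begin{definition}
Layer $l$ exhibits DNC1 if the columns of $H_l$ that belong to the same class coincide. It exhibits DNC2 if the two class-means of $A_l$ have equal norms and the angle $\theta_l$ between them is $\pi/2$.
\end{definition}

\paragraph{Deep unconstrained features model.} The model is that of \cite{sml}, with $\sigma$ in place of ReLU.

\begin{definition}
Given $\lambda_H,\lambda_1,\dots,\lambda_L>0$, the leaky $L$-DUFM is the problem
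\begin{equation}\label{eq:dufm}
\min_{H_1,W_1,\dots,W_L}\ \frac1{4n}\norm{H_{L+1}-Y}_F^2+\sum_{l=1}^L\frac{\lambda_l}2\norm{W_l}_F^2+\frac{\lambda_H}2\norm{H_1}_F^2 .
\end{equation}
\end{definition}

\section{The critical slope for deep neural collapse}

Our main result is the following. Its proof is outlined in Section~\ref{sec:sketch} and completed in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $L\ge3$, $d_1,\dots,d_L\ge3$, and
\begin{equation}\label{eq:reg}
n\lambda_H\lambda_1\cdots\lambda_L<\frac{(L-1)^L}{4^{L+1}L^{2L+1}} .
\end{equation}
At every global optimum of \eqref{eq:dufm}, each layer exhibits DNC1 and has class-means of equal norm. Moreover, the following holds for all $2\le l\le L$.
\begin{enumerate}
\item[(i)] If $0<\alpha<1/3$, then
\[
\theta_l-\frac\pi2\asymp\rho^{\,l},\qquad\text{where}\quad\rho=\frac{1+3\alpha^2-\sqrt{(1-\alpha^2)(1-9\alpha^2)}}{4\alpha}\in(0,1).
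\]
\item[(ii)] If $\alpha=1/3$, then
\[
\theta_l-\frac\pi2\asymp\frac1l-\frac1{L+1}.
\]
\item[(iii)] If $1/3<\alpha<1$, then
\[
|\theta_l-\theta_*|\le Ce^{-c\min(l,L-l)},\qquad\text{where}\quad\theta_*=\pi-\arcsin\frac{2(1-\alpha)}{1+\alpha}.
\]
If also $L\ge L_0(\alpha)$, then $\theta_l-\pi/2\ge c$, including for $l=L$.
\end{enumerate}
In cases (i) and (ii), the two class-means of $H_2$ are antipodal.
\end{theorem}

Thus any leak destroys exact DNC2 at large depth, and depth restores it asymptotically if and only if $\alpha\le1/3$. For the slopes $0.01$, $0.2$ and $0.3$, the rate $\rho$ is about $0.02$, $0.42$ and $0.71$. For the slopes $0.4$, $0.5$ and $0.9$, the angle $\theta_*$ is about $121^\circ$, $138^\circ$ and $174^\circ$. We have $\theta_*\to\pi$ as $\alpha\to1$, while the linear model has orthogonal class-means, so the limits $\alpha\to1$ and $L\to\infty$ do not commute.

The constants do not depend on the depth, the widths, the sample size or the regularization. Condition \eqref{eq:reg} allows a weight decay of order $1/L$ per layer, about half of what is allowed for ReLU in \cite{sml}.

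\subsection{Proof sketch for Theorem~\ref{thm:main}}\label{sec:sketch}

For a matrix $X$ with two columns $g,h$, define
\[
S(X)=\Big(\sqrt{\norm g\norm h-g^Th},\ \sqrt{\norm g\norm h+g^Th}\Big),\qquad
\bar S(X)=\frac{(\norm{g-h},\ \norm{g+h})}{\sqrt2}.
\]
The pair $S(X)$ does not change when $X$ is multiplied on the right by $\mathrm{diag}(t,1/t)$, $t>0$. Both entries of $\bar S(X)^2-S(X)^2$ equal $(\norm g-\norm h)^2/2$. We call $X$ \emph{balanced} if $\norm g=\norm h$. In that case $S(X)=\bar S(X)$ lists its singular values. The \emph{skew} of a pair $f\ge0$, $f\ne0$, is $r(f)=(f_1-f_2)/(f_1+f_2)$. The angle between $g$ and $h$ is
\begin{equation}\label{eq:angle}
\pi/2+2\arctan r(S(X)).
\end{equation}

The proof has five steps. In the first four, $n=1$ and the hypotheses of Theorem~\ref{thm:main} are in force.

\paragraph{Step 1: three neurons per layer suffice.} For $a,b,\zeta\ge0$, consider the balanced matrix
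\[
M(a,b,\zeta)=\begin{pmatrix}a&-b\\-b&a\\ \sqrt{\zeta/2}&\sqrt{\zeta/2}\end{pmatrix},
\]
padded with zero rows when needed. Writing $S(M)=(u,v)$ and $S(\sigma(M))=(p,q)$, we have
\begin{equation}\label{eq:uvpq}
u=a+b,\qquad v^2=(a-b)^2+\zeta,\qquad p=a+\alpha b,\qquad q^2=(a-\alpha b)^2+\zeta .
\end{equation}
These matrices dominate all others.

\begin{lemma}\label{lem:mirror}
For every two-column matrix $H$ there is $M=M(a,b,\zeta)$ with $a\ge b$ such that
\[
S(M)=\bar S(H),\qquad S(\sigma(M))\ge\bar S(\sigma(H)).
\]
Suppose that no non-zero row of $H$ is entry-wise non-positive. Then the inequality is either strict in both entries or an equality in both. In the latter case, $H$ is balanced whenever $\sigma(H)$ is.
\end{lemma}

Give each layer $2\le l\le L$ parameters $a_l,b_l,\zeta_l\ge0$ with $p_l,q_l>0$. Let $\ell(s)=\frac{\lambda_L}{2(s^2+2\lambda_L)}$ and
\begin{equation}\label{eq:E}
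E=\sqrt{\lambda_H\lambda_1}\,(u_2+v_2)+\sum_{l=2}^{L-1}\frac{\lambda_l}2\Big(\frac{u_{l+1}^2}{p_l^2}+\frac{v_{l+1}^2}{q_l^2}\Big)+\ell(p_L)+\ell(q_L).
\end{equation}

\begin{lemma}\label{lem:reduce}
At a global optimum of \eqref{eq:dufm}, all $H_l$ and $A_l$ are balanced. There is a minimizer of $E$ with $a_l\ge b_l$, $S(H_l)=(u_l,v_l)$ and $S(A_l)=(p_l,q_l)$ for $2\le l\le L$. Furthermore, $p_Lq_L>2\lambda_L$ and
\[
(u_{L+1},v_{L+1}):=S(H_{L+1})=\Big(\frac{p_L^2}{p_L^2+2\lambda_L},\ \frac{q_L^2}{q_L^2+2\lambda_L}\Big).
\]
\end{lemma}

\paragraph{Step 2: first-order conditions.} Fix an optimum, and introduce the scale-free variables
\[
x_l=\frac12\log\frac{p_l}{q_l},\qquad z_l=\frac12\log\frac{u_l}{v_l},\qquad y_l=z_{l+1}-2x_l .
\]
By \eqref{eq:angle}, $\theta_l=\pi/2+2\arctan\tanh x_l$. Let $\varphi(s)=\artanh(\alpha\tanh s)$.

\begin{lemma}\label{lem:first}
The following statements hold.
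\begin{enumerate}
\item[(a)] $v_l>0$ for $l\ge3$; $\ 0\le x_l\le\artanh\alpha$ for $2\le l\le L$; and $-2x_L\le y_L\le0$.
\item[(b)] $x_l\asymp x_{l-1}$ for $3\le l\le L$.
\item[(c)] If $\alpha\le1/3$, then $v_2=0$, $x_2=\artanh\alpha$, and
\begin{equation}\label{eq:rec}
x_l=\varphi(2x_{l-1}+y_{l-1}),\qquad y_{l-1}=\varphi(x_l+2y_l)\qquad(3\le l\le L).
\end{equation}
\end{enumerate}
\end{lemma}

The main point is that the third neuron can be active only where the sequence $x_l$ is concave. This gives a minimum principle which excludes acute angles. For $\alpha\le1/3$, it then excludes the third neuron altogether.

\paragraph{Step 3: slopes $\alpha\le1/3$.} The system \eqref{eq:rec} obeys a comparison principle. Its linearization has the modes $\rho^{\pm l}$. At $\alpha=1/3$ the two modes merge, and the cubic term of $\varphi$ sets the decay. Explicit barriers give the next lemma, and hence parts (i) and (ii).

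\begin{lemma}\label{lem:sub}
For $2\le l\le L$, we have $x_l\asymp\rho^l$ if $\alpha<1/3$, and $x_l\asymp\frac1l-\frac1{L+1}$ if $\alpha=1/3$.
\end{lemma}

\paragraph{Step 4: slopes $\alpha>1/3$.} View a pair $f$ as a function on two equally likely points, with mean $\bar f$ and norms $\norm f_k=((|f_1|^k+|f_2|^k)/2)^{1/k}$. The noise operator is $Tf=\bar f+\alpha(f-\bar f)$. When $\zeta=0$ and $a\ge b$, \eqref{eq:uvpq} says that
\[
(p,q)=T(u,v).
\]
A weight matrix multiplies such a function by another one, whose $L^2$ norm is what weight decay penalizes. By H\"older's inequality, this multiplication maps $L^4$ to $L^{4/3}$. The operator $T$ maps $L^{4/3}$ back to $L^4$, and it has norm $1$ exactly when $\alpha\le1/3$ \cite{bonami}.

We also need the norm and the extremizer beyond this range. For $0\le r=r(f)\le\alpha$, let
\begin{equation}\label{eq:J}
\Phi(f)=\norm{T^{-1/2}f}_2=\bar f\sqrt{1+r^2/\alpha},\qquad
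J(r)=\frac{\norm f_4}{\Phi(f)}=\left(\frac{1+6r^2+r^4}{(1+r^2/\alpha)^2}\right)^{1/4}.
\end{equation}
Extend these continuously. For $r\le0$, set $\Phi(f)=\sqrt{f_1f_2}$ and $J(r)=1$. For $r\ge\alpha$, set $\Phi(f)=f_1/\sqrt{1+\alpha}$ and $J(r)=J(\alpha)$. On $[0,\alpha]$, the derivative of $J^4$ with respect to $r^2$ is
\[
\frac2\alpha\cdot\frac{(3\alpha-1)-(3-\alpha)r^2}{(1+r^2/\alpha)^3}.
\]
Hence $R:=\max J$ equals $1$ for $\alpha\le1/3$. For $\alpha>1/3$, the maximum is non-degenerate and is attained only at $r_*$, where
\begin{equation}\label{eq:rstar}
r_*=\sqrt{\frac{3\alpha-1}{3-\alpha}},\qquad R^4=\frac{8\alpha^2}{6\alpha-1-\alpha^2},\qquad
\log\frac R{J(r)}\ge c(r-r_*)^2\quad(|r|\le1).
\end{equation}
Here $r_*<\alpha$, because $\alpha^2-r_*^2=(1-\alpha)^3/(3-\alpha)$. By \eqref{eq:angle}, the skew $r_*$ corresponds to the angle $\theta_*$. The key inequality is the following.

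\begin{lemma}\label{lem:key}
For every matrix $X$ with two non-zero columns and every $W$,
\[
\Phi\big(S(\sigma(WX))\big)\le\frac{R\,J\big(r(S(X))\big)}{\sqrt2}\,\norm W_F\,\Phi\big(S(X)\big).
\]
\end{lemma}

A layer whose skew differs from $r_*$ therefore needs a larger weight norm. Replacing a stretch of layers by layers of skew $r_*$ saves this excess, at a price that depends only on the two ends of the stretch. This leads to the next lemma, which is part (iii).

\begin{lemma}\label{lem:super}
If $\alpha>1/3$, then $|\tanh x_l-r_*|\le Ce^{-c\min(l,L-l)}$ for $2\le l\le L$. If also $L\ge L_0(\alpha)$, then $x_l\ge c$ for these $l$.
\end{lemma}

\paragraph{Step 5: DNC1 for $n>1$.} As in \cite{sml}, any choice of one sample per class is optimal for a problem with $n=1$. The first-order condition for $W_L$ shows that the last features do not depend on this choice. The rank statement in Lemma~\ref{lem:first}(a) carries this back to the first layer.

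\subsection{Beyond unconstrained features}

The transition depends neither on free features nor on the square loss. Consider finitely many samples $\xi_i$ with labels $\eta_i\in\{\pm1\}$, where both labels occur. Assume that some bias-free $\sigma$-network $G$ of depth $k$ satisfies $\eta_iG(\xi_i)\ge1$ for all $i$. For $L\ge k+2$, consider
\begin{equation}\label{eq:margin}
\min\ \sum_{l=1}^L\norm{W_l}_F^2\qquad\text{s.t.}\quad\eta_i\,W_L\sigma(W_{L-1}\cdots\sigma(W_1\xi_i))\ge1\ \text{ for all }i.
\end{equation}
All hidden widths are at least $2$, and the first $k-1$ are at least those of $G$.

\begin{theorem}\label{thm:margin}
At every global optimum of \eqref{eq:margin}, the normalized margin satisfies
\[
\prod_{l=1}^L\norm{W_l}_F^{-1}\asymp\Gamma^{L/2},\qquad
\Gamma=\begin{cases}1/2,&0<\alpha\le1/3,\\[3pt] \dfrac{4\alpha^2}{6\alpha-1-\alpha^2},&1/3<\alpha<1.\end{cases}
\]
If $\alpha>1/3$ and $\eta_i\ne\eta_j$, the angles $\theta_l^{ij}$ between the features of $\xi_i$ and $\xi_j$ after the $(l-1)$-th activation satisfy
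\[
\sum_{l=2}^L(\theta_l^{ij}-\theta_*)^2\le C .
\]
Here the constants depend on $\alpha$, the data and $G$, but not on the depth or the widths.
\end{theorem}

The proof, given in Appendix~\ref{app:margin}, iterates Lemma~\ref{lem:key} along one pair of samples.

\section{Conclusion}

The optimality of binary DNC for ReLU and for linear layers does not extend to the activations between them. A small leak makes collapse progressive, the slope $1/3$ is critical, and a larger leak replaces the orthogonal frame by an explicit obtuse one. The same hypercontractive norm gives the maximum margin of deep leaky ReLU networks on any separable binary data.

Three questions remain open. \emph{(i)} Our statements concern global optima, and we have not shown that gradient descent finds them. \emph{(ii)} We do not treat the range of weight decay between \eqref{eq:reg} and the point where the zero solution becomes optimal. \emph{(iii)} If the weights are penalized in the Schatten $p$-norm, the H\"older exponents in Step 4 suggest the critical slope $(p-1)/(p+1)$. We have proved this only for $p=2$.

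\appendix

\section{Proofs}\label{app:proofs}

We use four elementary facts.

\begin{enumerate}
\item[(F1)] Let $X$ be balanced, with $S(X)=(p,q)$. For every $W$, we have $\bar S(WX)=(w_1p,w_2q)$ with $w_1,w_2\ge0$ and $w_1^2+w_2^2\le\norm W_F^2$. If $p,q>0$, every $H$ with $\bar S(H)=(u,v)$ equals $WX$ for some $W$ with $\norm W_F^2=u^2/p^2+v^2/q^2$. Both claims hold because the sum and the difference of the columns of $X$ are orthogonal.

\item[(F2)] Let $n=1$. Given $H_2$, the minimum of $\frac{\lambda_1}2\norm{W_1}_F^2+\frac{\lambda_H}2\norm{H_1}_F^2$ is $\sqrt{\lambda_H\lambda_1}\norm{H_2}_*$, and the minimum of $\norm{W_1}_F\norm{H_1}_F$ is $\norm{H_2}_*$. Given $A_L$ with singular values $s_1,s_2$, the minimum of the terms involving $W_L$ is $\ell(s_1)+\ell(s_2)$. At this minimum, the output is $A_L^TA_L(A_L^TA_L+2\lambda_LI)^{-1}$. See \cite[Lemmas 4 and 8]{sml}.

\item[(F3)] At a global optimum, no block of consecutive factors among $H_1,W_1,\dots,W_L$ can be replaced by non-zero matrices that preserve the output and have a smaller product of Frobenius norms. Otherwise, by positive homogeneity, we could rescale the new matrices so that each has a smaller norm than the old one.

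\item[(F4)] The function $\varphi$ is odd, increasing and $\alpha$-Lipschitz. It satisfies $\alpha\tanh s\le\varphi(s)<\alpha s$ for $s>0$, and $\varphi(s)=\alpha s-\frac13\alpha(1-\alpha^2)s^3+O(s^5)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Call a row \emph{mixed} if the product of its entries is negative. Define $\zeta$ and $a\ge b\ge0$ by
\[
\frac\zeta2=\sum_{j\text{ not mixed}}H_{j1}H_{j2},\qquad 2ab=-\sum_{j\text{ mixed}}H_{j1}H_{j2},\qquad 2(a^2+b^2)+\zeta=\norm H_F^2 .
\]
This is possible since $\norm H_F^2\ge2\sum_j|H_{j1}H_{j2}|$. The matrices $M$ and $H$ have the same Frobenius norm and the same inner product of columns, so $S(M)=\bar S(H)$.

Negating a non-positive row of $H$ does not change $M$ and does not decrease $\bar S(\sigma(H))$. We may thus assume that all negative entries lie in mixed rows. Let $m_+$ and $m_-$ be the Euclidean norms of the positive and of the negative entries of the mixed rows. The inner product of the columns is $\zeta/2-2\alpha ab$ for both $\sigma(H)$ and $\sigma(M)$. Comparing Frobenius norms, we find that both entries of $S(\sigma(M))^2-\bar S(\sigma(H))^2$ equal $(1-\alpha^2)(m_-^2-2b^2)/2$.

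By the Cauchy--Schwarz inequality and the definition of $a,b$,
\begin{equation}\label{eq:cs}
2ab\le m_+m_-,\qquad 2(a^2+b^2)-m_+^2-m_-^2=\sum_{j\text{ not mixed}}(H_{j1}-H_{j2})^2\ge0 .
\end{equation}
Hence $(s-2a^2)(s-2b^2)\le(s-m_+^2)(s-m_-^2)$ for all $s\ge0$. Taking $s=m_\pm^2$ gives $2b^2\le\min(m_+^2,m_-^2)$. This proves the inequality and the dichotomy.

Suppose that $2b^2=m_-^2$. If $m_-=0$, then $H=\sigma(H)$ and we are done. Otherwise, taking $s=m_-^2$ shows that both inequalities in \eqref{eq:cs} are equalities. Every row of $H$ is then a non-negative multiple of $(1,1)$, $(1,-t)$ or $(-t,1)$, where $t=m_-/m_+\le1$. The squared column norms of $H$ and of $\sigma(H)$ therefore differ by $(1-t^2)\Delta$ and by $(1-\alpha^2t^2)\Delta$, respectively, with the same $\Delta$. If $\sigma(H)$ is balanced, then $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
By (F1) and (F2), every value of $E$ is the objective of a network with $H_l=M(a_l,b_l,\zeta_l)$.

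\emph{The optimal value is below $1/4$.} Let $\omega=(L-1)/(4L^2)$. Take $b_l=\zeta_l=0$, with $\sqrt{\lambda_H\lambda_1}\,a_2=\omega$ and $\lambda_la_{l+1}^2/a_l^2=\omega$ for $2\le l<L$. By \eqref{eq:reg}, $a_L^2/\lambda_L=\omega^L/(\lambda_H\lambda_1\cdots\lambda_L)>4L$. Thus $E<L\omega+1/(4L)=1/4$.

Now fix an optimum, and let $s_1,s_2$ be the singular values of $A_L$. We have
\begin{equation}\label{eq:ridge}
\ell(s_1)+\ell(s_2)=\frac14-\frac{s_1^2s_2^2-4\lambda_L^2}{4\big(s_1^2s_2^2+2\lambda_L(s_1^2+s_2^2)+4\lambda_L^2\big)} .
\end{equation}
Hence $s_1s_2>2\lambda_L$. By positive homogeneity, no $A_l$ has a zero column or two positively collinear columns.

No $H_l$ with $2\le l\le L$ has a non-zero, non-positive row. Otherwise we could multiply the corresponding row of $W_{l-1}$ by $-\alpha$ and the corresponding column of $W_l$ by $-1$. This would preserve the output and lower the objective.

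\emph{Symmetrization.} Choose $D_l=\mathrm{diag}(t_l,1/t_l)$, $t_l>0$, so that $A_lD_l$ is balanced. For $1\le l<L$, apply Lemma~\ref{lem:mirror} to $W_lA_lD_l=H_{l+1}D_l$, and call the resulting parameters $(a_{l+1},b_{l+1},\zeta_{l+1})$. Then
\begin{equation}\label{eq:chain}
(p_{l+1},q_{l+1})\ge\bar S(A_{l+1}D_l)\ge S(A_{l+1}).
\end{equation}
Each of these inequalities is strict in both entries or in neither, and the second is an equality only if $D_{l+1}=D_l$. The first entry of $S(A_l)$ is positive. So $p_l>0$, $a_l>0$ and $q_l\ge(1-\alpha)a_l>0$.

We compare $E$ with the objective term by term.
\begin{itemize}
\item By (F1) and Cauchy--Schwarz, $u_2+v_2\le\norm{W_1}_F\norm{H_1D_1}_F\le\norm{W_1}_F\norm{H_1}_F$. The last step is strict unless $D_1=I$. So the first term of $E$ is at most the penalty on $H_1$ and $W_1$.
\item For $2\le l<L$, (F1) and \eqref{eq:chain} give $u_{l+1}^2/p_l^2+v_{l+1}^2/q_l^2\le\norm{W_l}_F^2$. This is strict unless $(p_l,q_l)=S(A_l)$.
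\item The entries of $S(A_L)$ have product $s_1s_2$ and sum of squares at most $s_1^2+s_2^2$. By \eqref{eq:ridge}, \eqref{eq:chain} and the monotonicity of $\ell$, we get $\ell(p_L)+\ell(q_L)\le\ell(s_1)+\ell(s_2)$. This is strict unless $(p_L,q_L)=S(A_L)$.
\end{itemize}
Optimality forces equality everywhere. Hence the parameters minimize $E$, all $D_l$ equal $I$, and \eqref{eq:chain} consists of equalities. Lemma~\ref{lem:mirror} shows that $H_2,\dots,H_L$ are balanced. The claims on $H_{L+1}$ follow from (F2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
By \eqref{eq:uvpq}, $u_l\ge p_l$ and $v_l\le q_l$, so $x_l\le z_l$. Also $\tanh x_l\le\alpha b_l/a_l\le\alpha$, and $x_l=\varphi(z_l)$ if $\zeta_l=0$. By Lemma~\ref{lem:reduce}, $z_{L+1}$ has the sign of $x_L$, while $z_{L+1}-x_L$ has the sign of
\[
p_L(q_L^2+2\lambda_L)-q_L(p_L^2+2\lambda_L)=-(p_L-q_L)(p_Lq_L-2\lambda_L).
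\]
So $z_{L+1}$ lies strictly between $0$ and $x_L$, unless both vanish. We set $x_{L+1}=z_{L+1}$, $x_1=z_2/2\in(-\infty,\infty]$ and $y_1=0$.

\emph{Stationarity.} Fix a layer $l\le L$ with $l\ge3$, or with $l=2$ and $v_2>0$. Then $E$ is smooth in $(a,b,\zeta)=(a_l,b_l,\zeta_l)$. Let $P,Q,-P',-Q'$ be the partial derivatives of \eqref{eq:E} with respect to $u_l^2,v_l^2,p_l^2,q_l^2$. We have $P,Q,P'>0$ and $Q'\ge0$. The first-order conditions in $a$, $b$ and $\zeta$ give
\begin{align}
P(a+b)+Q(a-b)&=P'(a+\alpha b)+Q'(a-\alpha b),\label{eq:s1}\\
P(a+b)-Q(a-b)&\ge\alpha\big[P'(a+\alpha b)-Q'(a-\alpha b)\big],\quad\text{with equality if }b>0,\label{eq:s2}\\
Q&=Q'\quad\text{if }\zeta>0.\label{eq:s3}
\end{align}
If $a=b$, then $b>0$. The left sides of \eqref{eq:s1} and \eqref{eq:s2} would agree while the right sides would not. Hence $a>b$, and $v_l>0$ for all $l\ge3$. Differentiating \eqref{eq:E} gives, also for $l=2$ and $l=L$,
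\[
Q/P=e^{4x_{l-1}},\qquad P'/Q'=e^{4y_l}.
\]

\emph{Layers with $\zeta>0$.} If $b=0$, then \eqref{eq:s1} and \eqref{eq:s3} give $P=P'$. If $t=b/a>0$, the three equations give
\begin{equation}\label{eq:three}
\frac PQ=\frac{1-(1+2\alpha)t}{1+t},\qquad\frac{P'}{Q'}=\frac{1-(2+\alpha)t}{1+\alpha t},\qquad
\frac PQ-\frac{P'}{Q'}=\frac{2(1-\alpha^2)t^2}{(1+t)(1+\alpha t)}.
\end{equation}
In both cases $y_l\le-x_{l-1}$. Since $\zeta_2>0$ implies $v_2>0$, we have for all $2\le l\le L$
\begin{equation}\label{eq:concave}
\zeta_l>0\quad\Longrightarrow\quad x_{l-1}+z_{l+1}\le2x_l .
\end{equation}

\emph{Part (a).} Suppose that $\min_{1\le l\le L+1}x_l<0$, and let $l$ be the largest index attaining the minimum. Then $l\ne1$ because $x_2\le2x_1$, and $l\ne L+1$ because $x_{L+1}<0$ implies $x_L<x_{L+1}$. Since $p_l<q_l$, we have $\zeta_l>0$. Now \eqref{eq:concave} gives $2x_l\ge x_{l-1}+x_{l+1}>2x_l$, a contradiction. So all $x_l$ and $z_l$ are non-negative, and (a) follows.

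\emph{Layers with $\zeta=0$.} Dividing \eqref{eq:s2} by \eqref{eq:s1} gives $\tanh y_{l-1}\ge\alpha\tanh(x_l+2y_l)$, with equality if $b>0$. If $b=0$, then $x_l=z_l=0$ and $y_{l-1}\le0\le y_l$, so equality holds again. Thus
\begin{equation}\label{eq:back}
\zeta_l=0\ \text{ and }\ v_l>0\quad\Longrightarrow\quad y_{l-1}=\varphi(x_l+2y_l)=\varphi(2z_{l+1}-3x_l).
\end{equation}

\emph{Part (b).} Let $3\le l\le L$. If $\zeta_l>0$, then $x_l\ge x_{l-1}/2$ by \eqref{eq:concave}. Otherwise \eqref{eq:back} gives $z_l-2x_{l-1}\ge-3x_l\ge-3z_l$, so $x_l\ge\varphi(x_{l-1}/2)$.

For the reverse bound, let $2\le l<L$. If $v_l=0$, then $x_l=\artanh\alpha\ge x_{l+1}$. If $z_{l+1}\le3x_l$, then $x_l\ge x_{l+1}/3$. In the remaining case, $\zeta_l=0$ by \eqref{eq:concave}. Then \eqref{eq:back} gives $z_l\ge y_{l-1}\ge\varphi(z_{l+1})$, so $x_l\ge\varphi(\varphi(x_{l+1}))$. As $x_2,\dots,x_L$ are bounded, (F4) gives (b).

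\emph{Part (c).} Let $\alpha\le1/3$, and suppose that $\zeta_l>0$. Since $x_l\ge0$, we have $t=b_l/a_l>0$. By \eqref{eq:three} and \eqref{eq:concave},
\[
(1+\alpha)t<\frac{(1+\alpha)t}{1-\alpha t}=\frac{Q-P}{Q+P}=\tanh2x_{l-1}\le\tanh4x_l\le4\tanh x_l\le4\alpha t .
\]
This contradicts $\alpha\le1/3$. So all $\zeta_l$ vanish, and \eqref{eq:rec} follows from \eqref{eq:back} and $x_l=\varphi(z_l)$.

It remains to exclude $v_2>0$. In that case \eqref{eq:back} gives $y_2=-x_2/2$, so $z_3=3x_2/2$. If $x_2>0$, then (F4) and \eqref{eq:rec} give $x_3<x_2/2$ and $2z_4-3x_3<-3x_2/2$. Hence $z_4<0$, which is impossible.

If $x_2=0$, then \eqref{eq:rec} gives $z_2=z_3=z_4=0$, and so $b_2=b_3=0$. By (F1) and (F2),
\[
\norm{H_1}_F\norm{W_1}_F\norm{W_2}_F\norm{W_3}_F\ge4u_4 .
\]
Keep $H_4$, and replace $H_2$ by $M(1,1,0)$ and $H_3$ by $M(1,3\alpha/2,0)$. Put $s=\alpha^2\le1/9$ and $k=9s^2/4\le s/4$. By (F1) and (F2), the new product of norms can be made equal to $4u_4\sqrt{B_1B_2}$, where
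\[
B_1=\frac{(1-3s/2)^2+s/4}{(1-s)^2}=1-\frac{3s}4-\frac{s^2(1-3s)}{4(1-s)^2},\qquad
B_2=\frac{1+k}{(1-k)^2}<\frac1{1-3k}\le\frac1{1-3s/4}.
\]
So $B_1B_2<1$, contradicting (F3). Hence $v_2=0$ and $x_2=\artanh\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Call a sequence of pairs a \emph{subsolution} or a \emph{supersolution} if it satisfies \eqref{eq:rec} with $\le$ or with $\ge$, respectively.

\emph{Comparison principle.} On an interval of layers $[m,L]$, suppose that a subsolution is at most a supersolution in the two entries $x_m$ and $y_L$. We claim that the same holds in all entries. If not, let $\delta>0$ be the largest difference. The function $\varphi$ is increasing and $\frac13$-Lipschitz. So if $\delta$ is attained at $y_{l-1}$, it is attained at $x_l$. If it is attained at $x_l$ with $l>m$, it is attained at $x_{l-1}$. It is therefore attained at $x_m$, a contradiction.

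Call the system with $\alpha s$ in place of $\varphi(s)$ the \emph{linear system}. By (F4), each of its non-negative solutions is a supersolution, and subtracting one from a subsolution leaves a subsolution.

It suffices to prove the lower bounds for $l\le L-k_0$, with $k_0$ depending only on $\alpha$. The other layers are then covered by Lemma~\ref{lem:first}(b), starting from layer $\max(2,L-k_0)$.

\emph{Case $\alpha<1/3$.} The number $\rho$ satisfies $\rho+1/\rho=(1+3\alpha^2)/(2\alpha)$, or equivalently
\[
\Big(\frac\rho\alpha-2\Big)\Big(\frac1{\alpha\rho}-2\Big)=1 .
\]
Hence $\kappa=\rho/\alpha-2$ lies in $(0,1)$, and both $\rho^l(1,\kappa)$ and $\rho^{-l}(\kappa,1)$ solve the linear system. Since $y_L\le0$, comparison gives $x_l\le\rho^{l-2}\artanh\alpha$.

Let $\mu=\rho^2$. Since $\mu+1/\mu>\rho+1/\rho$, we can choose $\kappa'$ with
\[
\frac\mu\alpha-2<\kappa'<\Big(\frac1{\alpha\mu}-2\Big)^{-1}.
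\]
Then $\mu^l(1,\kappa')$ satisfies both linear equations with $\le$, and with slack at least $c\rho^{2l}$. For a small constant $\varepsilon>0$, the sequence $\varepsilon\rho^l(1,\kappa)+\varepsilon\mu^l(1,\kappa')$ is thus a subsolution, because its non-linear error is $O(\varepsilon^3\rho^{3l})$. It also lies below $x_2=\artanh\alpha$ at the left end. Subtract $B\rho^{2L-l}(\kappa,1)$ from it. Since $y_L\ge-2x_L\ge-C\rho^L$, a large constant $B$ ensures the boundary inequality at the right end. Therefore
\[
x_l\ge\varepsilon\rho^l-B\rho^{2L-l}\ge\varepsilon\rho^l/2\qquad(l\le L-k_0).
\]

\emph{Case $\alpha=1/3$.} Let $\psi(s)=\varphi(3s)$. By (F4), $s-Cs^3\le\psi(s)\le s-cs^3$ on $[0,2]$. Also $\psi<1$ everywhere. We use barriers of the form $(g(l),g(l+3))$. For these, the two equations \eqref{eq:rec} compare $g(k)$ with $\psi(s)$, where $s=\mathbb E\,g(k+\tau)$. In the first, $k=l$ and $\tau$ equals $-1$ or $2$ with probabilities $2/3$ and $1/3$. In the second, $k=l+2$ and the sign of $\tau$ is reversed. In both, $k\ge3$, $\mathbb E\tau=0$ and $\mathbb E\tau^2=2$. In particular, affine functions $g$ solve the linear system.

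For $g(k)=B/k$ we have $s-g(k)=B\,\mathbb E\frac{\tau^2}{k^2(k+\tau)}$. Hence
\[
g(k)+\frac{g(k)^3}{B^2}\le s\le g(k)+\frac{6g(k)^3}{B^2}\le2g(k).
\]
For a large constant $B$, this gives a supersolution: use $\psi<1$ when $g(k)\ge1$, and $\psi(s)\le s-cs^3$ otherwise. So $x_l\le B/l$, which is the required upper bound for $l\le m=\lceil L/2\rceil$. On $[m,L]$, comparison with the affine function $g(k)=\frac Bm\cdot\frac{L+3-k}{L+3-m}$ gives $x_l\le C(L+1-l)/L^2$. This completes the upper bound.

For a small constant $\varepsilon$, the same display and $\psi(s)\ge s-Cs^3$ show that $g(k)=\varepsilon/k$ gives a subsolution. Subtract the constant $\varepsilon/(L+3)+2x_L$, so that its last entry is $-2x_L\le y_L$. As $x_L\le C/L^2$, comparison yields
\[
x_l\ge\varepsilon\Big(\frac1l-\frac1{L+1}\Big)-\frac C{L^2}\ge\frac\varepsilon2\Big(\frac1l-\frac1{L+1}\Big)\qquad(l\le L-k_0).\qedhere
\]
\end{proof}

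\begin{proof}[Proof of Lemma~\ref{lem:key}]
The function $\Phi$, with $\Phi(0)=0$, is continuous and non-decreasing in each entry. Indeed, for $0\le r\le\alpha$ the partial derivatives of $\Phi^2$ are $\bar f(1\pm r/\alpha)\ge0$, and the other two ranges are clear. For a pair $h\ge0$, define
\[
\Psi(h)=\norm{T^{1/2}h}_2=\Phi(Th)\quad\text{if }h_1\ge h_2,\qquad\Psi(h)=\sqrt{h_1h_2}\quad\text{if }h_1\le h_2 .
\]

\emph{The activation.} We claim that $\Phi(p,q)\le\Psi(u,v)$ in \eqref{eq:uvpq} whenever $a\ge b$. Both sides vanish if $a=0$, and they agree if $\zeta=0$. For $\zeta>0$,
\[
\partial_\zeta\Phi^2=\begin{cases}\frac12-\frac{1-\alpha}{4\alpha}\big(\frac pq-1\big),&p\ge q,\\[2pt] \frac p{2q},&p\le q,\end{cases}
\qquad
\partial_\zeta\Psi^2=\begin{cases}\frac12+\frac{1-\alpha}4\big(\frac uv-1\big),&u\ge v,\\[2pt] \frac u{2v},&u\le v.\end{cases}
\]
Since $p/q\le u/v$, we get $\partial_\zeta\Phi^2\le\frac12\min(1,p/q)\le\partial_\zeta\Psi^2$. This proves the claim.

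\emph{The weights.} We claim that, for pairs $w,f\ge0$ with $f\neq0$, the pair $h=wf$ satisfies
\begin{equation}\label{eq:lin}
\Psi(h)\le R\,J(r(f))\,\norm w_2\,\Phi(f).
\end{equation}
First, $\Psi(h)\le R\norm h_{4/3}$. For $h_1\le h_2$, this follows from the inequality of means and $R\ge1$. For $h_1\ge h_2$, it follows from
\[
\Psi(h)^2=\langle h,Th\rangle\le\norm h_{4/3}\norm{Th}_4\le R\,\norm h_{4/3}\Psi(h).
\]
If $f_1\ge f_2$, then $\norm h_{4/3}\le\norm w_2\norm f_4$ and $\norm f_4\le J(r(f))\Phi(f)$. For $r(f)>\alpha$, the latter bound is obtained by increasing $f_2$ until the skew is $\alpha$. This gives \eqref{eq:lin}.

If $f_1<f_2$, it suffices to show $\Psi(h)^2\le\norm w_2^2f_1f_2$. For $h_1\le h_2$, this follows from $w_1w_2\le\norm w_2^2$. For $h_1>h_2$, we have $f_1>0$ and
\[
\Psi(h)^2\le\frac{h_1^2+h_2^2}2\le\frac12\Big(h_1^2\frac{f_2}{f_1}+h_2^2\frac{f_1}{f_2}\Big)=\norm w_2^2f_1f_2 .
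\]

\emph{Conclusion.} Multiplying $X$ by $\mathrm{diag}(t,1/t)$ changes neither side of the lemma, so assume that $X$ is balanced. Let $M$ be given by Lemma~\ref{lem:mirror} for $H=WX$. By (F1), $S(M)=w\,S(X)$ with $\norm w_2\le\norm W_F/\sqrt2$. By monotonicity and the first claim,
\[
\Phi(S(\sigma(H)))\le\Phi(S(\sigma(M)))\le\Psi(S(M)).
\]
Now apply \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Let $f,f'$ have skews $r,r'\in[0,\alpha]$. There is a matrix $M(a,b,0)$ with $S(M)=T^{-1}f'$ and $S(\sigma(M))=f'$. By (F1), it can be produced from any balanced $X$ with $S(X)=f$ by a weight matrix of norm
\[
\sqrt2\,K(r,r')\frac{\Phi(f')}{\Phi(f)},\qquad\text{where}\quad K(r,r')=\Big\lVert\frac{T^{-1}f'}f\Big\rVert_2\frac{\Phi(f)}{\Phi(f')}.
\]
The function $K$ is smooth on $[0,\alpha]^2$, and $K\ge R^{-2}$ by Lemma~\ref{lem:key}.

A pair $f_*$ of skew $r_*$ is a critical point of $\norm f_4/\norm{T^{-1/2}f}_2$, so $T^{-1}f_*=\beta f_*^3$ for some $\beta$. Pairing with $f_*$ gives $\Phi(f_*)^2=\beta\norm{f_*}_4^4$, and hence
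\begin{equation}\label{eq:steady}
K(r_*,r_*)=\beta\norm{f_*}_4^2=R^{-2}.
\end{equation}
Thus $(r_*,r_*)$ is an interior minimum of $K$, and
\[
\log\big(R^2K(r,r')\big)\le C(r-r_*)^2+C(r'-r_*)^2 .
\]

Write $f_l=(p_l,q_l)$, $r_l=\tanh x_l\in[0,\alpha]$ and $\delta_l=(r_l-r_*)^2$. Let $2\le i$ and $i+2\le j\le L$. Use the construction above to go from $A_i$, through $j-i-1$ layers with singular values $f_*$, to a layer with singular values $f_j$. By (F1), we can then reach $H_{j+1}$ with a matrix of norm at most $\norm{W_j}_F$. Lemma~\ref{lem:key} and (F3) give, respectively, the two inequalities in
\[
\prod_{l=i}^{j-1}\frac1{RJ(r_l)}\le\frac{\Phi(f_i)}{\Phi(f_j)}\prod_{l=i}^{j-1}\frac{\norm{W_l}_F}{\sqrt2}\le K(r_i,r_*)\,R^{-2(j-i-2)}\,K(r_*,r_j).
\]
Take logarithms and use \eqref{eq:rstar}. For a constant $C_0>1$, we obtain
\[
\sum_{l=i}^j\delta_l\le C_0(\delta_i+\delta_j).
\]
Fix $l$, and let $\Sigma_k=\delta_{l-k}+\dots+\delta_{l+k}$. For $1\le k\le\min(l-2,L-l)$, the last inequality gives both $\Sigma_k\le2C_0$ and $\Sigma_{k-1}\le(1-1/C_0)\Sigma_k$. Therefore
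\[
\delta_l\le2C_0(1-1/C_0)^{\min(l-2,L-l)},
\]
which is the first claim. It implies that $r_l\ge r_*/2$ for $k_0\le l\le L-k_0$, where $k_0\ge2$ depends only on $\alpha$. If $L\ge2k_0$, Lemma~\ref{lem:first}(b) extends a constant lower bound to the remaining layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=1$, the theorem follows from \eqref{eq:angle} and Lemmas~\ref{lem:reduce}, \ref{lem:first}, \ref{lem:sub} and \ref{lem:super}. The columns of $H_2$ are antipodal exactly when $v_2=0$.

For general $n$, the objective \eqref{eq:dufm} is an average over the $n^2$ choices of one sample per class. Each term is the objective with $n=1$ and with $n\lambda_H$ in place of $\lambda_H$. Duplicating columns shows that the two problems have the same optimal value. So at an optimum, every such choice is optimal for the problem with $n=1$. It remains to prove DNC1.

Take two choices that differ only in the sample of the first class; the second class is treated symmetrically. Let $g,g'$ be the corresponding columns of $A_L$, and let $h$ be the common column. By Lemma~\ref{lem:reduce}, $\norm g=\norm h=\norm{g'}>0$. The first-order condition for $W_L$ is
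\[
2\lambda_LW_L=(e_1-W_Lg)g^T+(e_2-W_Lh)h^T,
\]
and it also holds with $g'$ in place of $g$. Hence $(e_1-W_Lg)g^T=(e_1-W_Lg')g'^T$. This matrix is non-zero, because the output has spectral norm below $1$. So $g'=\pm g$, and the minus sign would give $e_1=0$. Thus $g'=g$.

We now go backwards, using that $\sigma$ is injective. Let $2\le l<L$. For either choice, the rows of $W_l$ lie in the span of the two chosen columns of $A_l$, since otherwise a projection would lower the objective. By Lemma~\ref{lem:first}(a), $W_l$ has rank $2$, so this span is the row space of $W_l$. The columns of $H_1$ likewise lie in the row space of $W_1$, by projecting $H_1$. Every matrix is injective on its row space. Hence the two samples have equal features in every layer.
\end{proof}

\section{Extension to maximum-margin networks}\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
By the rescaling argument of (F3), an optimum of \eqref{eq:margin} minimizes $\Pi=\prod_l\norm{W_l}_F$ among feasible networks. Note that $\Gamma=R^4/2$.

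\emph{Upper bound on $\Pi$.} We drop the zero third row of the matrices $M(a,b,0)$. Let $M_*=I_2$ if $\alpha\le1/3$, and $M_*=M(1,r_*/\alpha,0)$ otherwise. There is a matrix of norm $\sqrt2/R^2$ that maps $\sigma(M_*)$ to $M_*$. In the first case it is the identity, and in the second it is given by \eqref{eq:steady}.

Replace the output $s=G(\xi_i)$ by the two neurons $\sigma(s,-s)$. Their value is $|s|$ times the first or the second column of $\sigma(M(1,1,0))$, according to the label. Map this invertible matrix to $M_*$, repeat the layer above $L-k-2$ times, and finally map the columns of $\sigma(M_*)$ to $1$ and $-1$. The resulting network has depth $L$ and agrees with $G$ on the data. Therefore $\Pi\le C\,\Gamma^{-L/2}$.

\emph{Lower bound on $\Pi$.} Fix $i,j$ with $\eta_i\ne\eta_j$, and let $A_l$ be the two-column feature matrices starting from $A_1=(\xi_i,\xi_j)$. Their columns are non-zero. Put $f_l=S(A_l)$ and $r_l=r(f_l)$. The two outputs have opposite signs and absolute values at least $1$, so the first entry of $S(W_LA_L)$ is at least $\sqrt2$. After balancing $A_L$, (F1) and the monotonicity of $\Phi$ give
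\[
\sqrt2\le\norm{W_L}_F\,(f_L)_1\le\sqrt{1+\alpha}\,\norm{W_L}_F\,\Phi(f_L).
\]
Applying Lemma~\ref{lem:key} to the layers $L-1,\dots,1$, we obtain
\[
\Pi\ge c\,\Gamma^{-L/2}\prod_{l=1}^{L-1}\frac R{J(r_l)} .
\]
Since $J\le R$, the two bounds prove the first claim. They also give $\sum_{l<L}\log(R/J(r_l))\le C$. For $\alpha>1/3$, the second claim now follows from \eqref{eq:rstar} and \eqref{eq:angle}, as the term $l=L$ is at most $\pi^2$.
\end{proof}

\end{document}
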